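\documentclass[12pt, parskip=full]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\BR}{\operatorname{BR}}

\title{Stationary Equilibria of Mean Field Games with Finite State and Action Space under Aggregate Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
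\maketitle

\begin{abstract}
A stationary mean field equilibrium is essential if every nearby stationary game has a stationary equilibrium close to it. We ask whether a forward-looking population also stays close to it forever when the initial distribution is perturbed and the game is hit by aggregate shocks. The shocks are uniformly small and are revealed along an arbitrary event tree. We first prove that, for a residual set of continuous games, the equilibrium distributions with this property are dense among all stationary equilibrium distributions. This fails in the $C^2$ topology. Our main result concerns $C^2$ games and interior equilibria, pure or mixed, whose strategy uses all optimal actions and is determined by the distribution. We give a necessary and sufficient condition for nearby dynamic equilibria to exist and to deviate at most in proportion to the shocks. It consists of a Blanchard--Kahn condition for the dynamics on the indifference set and of the asymptotic stability of fictitious play in an associated static game.
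\end{abstract}

\textbf{Keywords:} mean field game, essential equilibrium, mixed equilibrium, aggregate shocks, determinacy, fictitious play

\textbf{JEL Classifications:} C73, C62, E32

\section{Introduction}

The theory of mean field games goes back to \citet{LL} and \citet{HMC}. It describes a continuum of agents who interact through the distribution of their states. Versions with finitely many states and actions were formalized by \citet{DGG} and \citet{Na}, and they are used to model, for instance, botnet defence and corruption \citep{KB,KM}. Dynamic equilibria of these games are hard to compute, so predictions are usually based on stationary equilibria.

Such a prediction should survive small errors in the model. Following \citet{WJ}, \citet{Nb} calls a stationary equilibrium essential if all nearby games have a stationary equilibrium close to it. That paper shows that the games with only essential equilibria form a residual set, and it gives sufficient conditions for unique equilibria and for deterministic equilibria. However, the perturbed game is again stationary, and the population is placed directly at its new equilibrium. An actual population starts slightly elsewhere, its environment fluctuates, and its members anticipate the fluctuations. The adjustment process of \citet{Nc} deals with the first of these points for myopic agents.

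For smooth rational expectations models the corresponding question has a classical answer. It is the saddle point condition of \citet{BK}, whose nonlinear version is due to \citet{W}, and it underlies the linearization methods for heterogeneous agent models \citep{ABRS}. This theory does not apply to a mixed equilibrium of a continuous time game with finitely many actions, because there an arbitrarily small shock can make a positive fraction of the population switch actions. Related work treats equilibrium selection under perfect foresight or shocks \citep{MM,FP}, generic structural stability on a finite horizon \citep{BN}, trembles in mean field games \citep{CDZ}, and payoff robustness of mixed equilibria in static games \citep{P}. We know of no earlier criterion for the robustness of mixed stationary mean field equilibria to aggregate shocks.

This paper introduces two notions. In both, shocks are uniformly small and are revealed along an event tree, which may be arbitrarily fine. A stationary equilibrium is \emph{dynamically essential} if every small perturbation has an equilibrium that stays close to it at all times and in all events. It is \emph{dynamically regular} if, in addition, all equilibria that stay in a fixed neighbourhood deviate at most in proportion to the perturbation. Our first result, Theorem \ref{thm:generic}, states that in a generic continuous game the dynamically essential distributions are dense among the stationary equilibrium distributions.

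The main result, Theorem \ref{thm:main}, characterizes dynamic regularity. It assumes $C^2$ data and an interior equilibrium whose strategy uses all optimal actions and is the only equilibrium strategy for its distribution. No hyperbolicity or rank condition is assumed, and any number of actions may be mixed. Regularity holds if and only if
\begin{itemize}
\item fictitious play is asymptotically stable in the static linear game obtained by freezing the continuation values, and
\item the linearized equilibrium dynamics on the indifference set satisfy the Blanchard--Kahn condition.
\end{itemize}
Thus a stability condition from learning theory is necessary although all agents are fully rational. One consequence concerns games with constant transition rates and separable rewards. Their mixed equilibria, under the same assumptions, are never regular, and shocks of size $\delta$ can move the population by an amount of order $\sqrt\delta$. We also exhibit a $C^2$-open set of two-state games whose unique stationary equilibrium is essential but not dynamically essential.

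Section \ref{sec:model} sets up the model with shocks and defines the two notions. Section \ref{sec:generic} proves the genericity result. Section \ref{sec:char} proves the characterization and closes with its consequences and an example.

\section{Mean Field Games with Finite State and Action Space and Aggregate Shocks}
\label{sec:model}

Fix a state space $\mathcal S=\{1,\dots,S\}$ with $S>1$, a finite action set $\mathcal A$ and a discount rate $\beta>0$. We write $\PS$ for the probability simplex, $\Y=\{y\in\R^S:\sum_i y_i=0\}$ for its tangent space, and $|\cdot|$ for the maximum norm. A \emph{game} $g=(Q,r)$ consists of continuous transition rates $Q_{ija}(m)$ and rewards $r_{ia}(m)$ on $\PS$, where $Q_{ija}\ge0$ for $j\neq i$ and $\sum_jQ_{ija}=0$. The set $\mathcal G$ of games is complete for the metric
\[
d(g,g')=\sup|Q-Q'|+\sup|r-r'|.
\]

\begin{remark}
\citet{Nb} uses the same metric but requires $Q$ to be Lipschitz. Uniform limits do not preserve this property, so we work in the completion $\mathcal G$ of that space.
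\end{remark}

For $\pi\in\mathcal P(\mathcal A)^S$ and $V\in\R^S$ put
\begin{gather*}
b_j(m,\pi)=\sum_{i,a}m_i\pi_{ia}Q_{ija}(m),\\
h_{ia}(m,V)=r_{ia}(m)+\sum_jQ_{ija}(m)V_j,\qquad H_i(m,V)=\max_a h_{ia}(m,V).
\end{gather*}
We say that $\pi$ \emph{uses} $a$ in state $i$ if $\pi_{ia}>0$. A pair $(m^*,\pi^*)$ is a \emph{stationary equilibrium} if $b(m^*,\pi^*)=0$ and $\pi^*$ uses only maximizers of $h_{ia}(m^*,V^*)$, where $V^*$ is the unique solution of $\beta V^*=H(m^*,V^*)$. By dynamic programming this is the notion of \citet{Na}. Let $\mathcal E(g)$ be the set of stationary equilibrium distributions. It is non-empty by Kakutani's theorem, and $\mathcal E$ has a closed graph.

We model shocks as \citet{BHS} do, but on an infinite horizon. An \emph{event tree} consists of dates $0=t_0<t_1<\dots\to\infty$ and successively finer finite partitions of a probability space. The first partition is trivial and all atoms have positive probability. During $[t_j,t_{j+1})$ the agents know the atom of the $j$-th partition. We call such an interval together with an atom an \emph{edge}, and we write $\E_t$ for the conditional expectation at time $t$. Martingales are constant along edges.

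A \emph{game with shocks} consists of an event tree, an initial distribution $m_0$, and a bounded adapted process $g^t=(Q^t,r^t)\in\mathcal G$ that is measurable in $t$. The functions $b^t,h^t,H^t$ are formed from $g^t$.

\begin{definition}
An \emph{equilibrium} of a game with shocks is an adapted process $(m_t,\pi_t,V_t)$, with $m$ starting at $m_0$ and having Lipschitz paths in $\PS$ and with $V$ bounded, such that
\begin{itemize}
\item[(E1)] $\dot m_t=b^t(m_t,\pi_t)$ for almost all $t$,
\item[(E2)] $V_t-\int_0^t\big(\beta V_s-H^s(m_s,V_s)\big)\,ds$ is a martingale,
\item[(E3)] $\pi_t$ uses only maximizers of $h^t_{ia}(m_t,V_t)$ for almost all $t$.
\end{itemize}
It \emph{stays within $\epsilon$} of $m^*$ if $|m_t-m^*|\le\epsilon$ at all times and on all edges.
\end{definition}

Condition (E2) is the Bellman equation of an agent who observes her own state and the tree. Let $\Lambda>0$ bound all exit rates. For bounded $V$, (E2) is equivalent to
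\begin{equation}\label{eq:bellman}
V_t=\E_t\int_t^\infty e^{-(\beta+\Lambda)(s-t)}\big(H^s(m_s,V_s)+\Lambda V_s\big)\,ds .
\end{equation}
The map $V\mapsto H^s(m,V)+\Lambda V$ is $\Lambda$-Lipschitz. Hence for every constant vector $\bar V$,
\begin{equation}\label{eq:value}
\sup|V_t-\bar V|\le\beta^{-1}\sup|H^t(m_t,\bar V)-\beta\bar V|.
\end{equation}

We repeatedly use the following \emph{closure property}. Let $(m^n,V^n)\to(m,V)$ uniformly on each edge, and let $\pi^n$ satisfy (E3) for $(m^n,V^n)$. A subsequence of $\pi^n$ converges weak$^*$ on each edge to some $\pi$. Then $\pi$ satisfies (E3) for $(m,V)$, and the time integrals of $b^t(m^n_t,\pi^n_t)$ converge to those of $b^t(m_t,\pi_t)$. Indeed, (E3) reads $\sum_a\pi_{ia}(H^t_i-h^t_{ia})=0$, and both this expression and $b^t$ are linear in $\pi$ with coefficients that converge boundedly.

\begin{lemma}\label{lem:exist}
Every game with shocks has an equilibrium.
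\end{lemma}

\begin{proof}
Consider the adapted pairs $(m,V)$ that are uniformly continuous on each edge and satisfy $m_t\in\PS$ and $|V_t|\le\beta^{-1}\sup|r^s|$. Give this convex set the topology of uniform convergence on each edge. Map $(m,V)$ to the set of pairs $(m',V')$ such that $V'$ is the right-hand side of \eqref{eq:bellman} and
\[
m'_t=e^{-\Lambda t}m_0+\int_0^te^{-\Lambda(t-s)}\big(\Lambda m_s+b^s(m_s,\pi_s)\big)\,ds
\]
for some $\pi$ satisfying (E3). Since $m+b^s(m,\pi)/\Lambda\in\PS$, this is a self-map. Its values are non-empty and convex, and its graph is closed by the closure property. Its range is equi-Lipschitz on edges, hence relatively compact. The Kakutani--Fan--Glicksberg theorem gives a fixed point, which is an equilibrium.
\end{proof}

\begin{definition}
Let $m^*\in\mathcal E(g)$. A \emph{$\delta$-perturbation} is a game with shocks, on any event tree, such that $|m_0-m^*|\le\delta$ and $d(g^t,g)\le\delta$ on all edges. We call $m^*$, and any stationary equilibrium with this distribution,
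\begin{itemize}
\item \emph{dynamically essential} if for every $\epsilon>0$ there is a $\delta>0$ such that every $\delta$-perturbation has an equilibrium that stays within $\epsilon$ of $m^*$;
\item \emph{dynamically regular} if there are $\epsilon,\delta_0,L>0$ such that for $0<\delta\le\delta_0$ every $\delta$-perturbation has an equilibrium that stays within $\epsilon$ of $m^*$, and every such equilibrium stays within $L\delta$ of $m^*$.
\end{itemize}
\end{definition}

Dynamic regularity implies dynamic essentiality. It also excludes small sunspot fluctuations, since the tree need not affect the data. The constants are not allowed to depend on the tree.

\section{Dynamically Essential Equilibria are Generic}
\label{sec:generic}

The idea of this section is to change a game near a stationary equilibrium so that the value function no longer depends on the population and optimal actions push the population inwards. Baire's theorem then produces nested trapping regions, as in the theory of generic homeomorphisms \citep{AHK}.

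\begin{theorem}\label{thm:generic}
For a residual, hence dense, set of games $g\in\mathcal G$, the dynamically essential distributions contain a dense $G_\delta$ subset of $\mathcal E(g)$. The same holds for a residual set of continuous rewards $r$ if $Q$ is fixed, does not depend on $m$, and is irreducible under every deterministic strategy.
\end{theorem}

\begin{proof}
Call a relatively open set $U\subseteq\PS$ a \emph{trap} for $g$ if the following holds for some $\delta>0$. Every game within distance $\delta$ of $g$ has a stationary equilibrium distribution in $U$, and every game with shocks such that $d(g^t,g)\le\delta$ and $m_0\in U$ has an equilibrium that stays in $U$. A trap for $g$ is a trap for all games near $g$.

\textit{Step 1: If $m^*\in\mathcal E(g)$ and $\epsilon>0$, then some $g'$ with $d(g,g')<\epsilon$ has a trap of diameter less than $\epsilon$ that contains $m^*$.}

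Let $\pi^*$ and $V^*$ belong to $m^*$, and put $Q^*_{ij}=\sum_a\pi^*_{ia}Q_{ija}(m^*)$ and $y=m-m^*$. For small $\lambda>0$ define the constant rates
\[
\hat Q_{ija}=Q_{ija}(m^*)+\lambda(m^*_j-1_{\{i=j\}}).
\]
Under $\pi^*$ they generate the drift $(Q^{*\top}-\lambda)y$. All eigenvalues of this map have negative real part. Hence there is a positive definite quadratic form $W$ on $\Y$ with $\nabla W(y)\cdot(Q^{*\top}-\lambda)y\le-|y|^2$. Put
\[
\gamma_{ia}=\beta V^*_i-h_{ia}(m^*,V^*)\ge0,\qquad \ell_{ia}(m)=\sum_j\hat Q_{ija}\,(\nabla W(y))_j,
\]
and define
\[
\hat r_{ia}(m)=\beta V_i^*-\sum_j\hat Q_{ija}V^*_j-\big(\gamma_{ia}+\ell_{ia}(m)\big)+\min_{a'}\big(\gamma_{ia'}+\ell_{ia'}(m)\big).
\]
The game $\hat g=(\hat Q,\hat r)$ satisfies $\hat H(m,V^*)=\beta V^*$ for all $m$.

Consider any equilibrium of a game with shocks whose data are within $\delta$ of $\hat g$. By \eqref{eq:value}, $V_t=V^*+O(\delta)$. Since $\gamma$ vanishes on the actions used by $\pi^*$, every action used in the equilibrium satisfies
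\[
\ell_{ia}\le\gamma_{ia}+\ell_{ia}\le\min_{a'}(\gamma_{ia'}+\ell_{ia'})+O(\delta)\le\sum_{a'}\pi^*_{ia'}\ell_{ia'}+O(\delta).
\]
It follows that
\begin{equation}\label{eq:trap}
\frac{d}{dt}W(y_t)=\sum_{i,a}m_i\pi_{ia}\ell_{ia}+O(\delta)\le-|y_t|^2+O(\delta).
\end{equation}

At $m^*$ the data of $\hat g$ and $g$ differ by $O(\lambda)$. So for small $\lambda$ and a suitable continuous cut-off $\chi$, equal to one near $m^*$, the game $g'=\chi\hat g+(1-\chi)g$ is within $\epsilon$ of $g$. Choose $U=\{m:W(y)<\theta\}$ of diameter less than $\epsilon$, and a cut-off $\chi'$ that equals one on $U$ and is supported in $\{\chi=1\}$.

If $d(g^t,g')\le\delta$, then $\chi'g^t+(1-\chi')\hat g$ is within $\delta$ of $\hat g$ and agrees with $g^t$ on $U$. It has an equilibrium by Lemma \ref{lem:exist}. For small $\delta$ and $m_0\in U$, this equilibrium stays in $U$ by \eqref{eq:trap}, so it is an equilibrium for $g^t$. If $g^t$ is a fixed game, we apply \eqref{eq:trap} to a stationary equilibrium of the modified game. This gives $|y|^2=O(\delta)$, so it lies in $U$. Thus $U$ is a trap for $g'$.

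\textit{Step 2: Conclusion.}

Let $O$ run through a countable base of $\PS$ and let $n\in\mathbb N$. Let $\mathcal G_{O,n}$ be the set of games that either have no stationary equilibrium distribution in $\overline O$ or have a trap of diameter less than $1/n$ that meets $\overline O$. This set is open, and it is dense by Step 1.

Let $g$ belong to all these sets, and let $U_n$ be the union of its traps of diameter less than $1/n$. Arbitrarily close to any point of $\mathcal E(g)$ there are arbitrarily small traps, and each trap meets $\mathcal E(g)$. So $U_n\cap\mathcal E(g)$ is open and dense in the compact set $\mathcal E(g)$. By Baire's theorem $\bigcap_nU_n\cap\mathcal E(g)$ is a dense $G_\delta$ subset of $\mathcal E(g)$. Its points lie in arbitrarily small traps and are therefore dynamically essential.

If $Q$ is constant and irreducible, then $Q^{*\top}$ is already stable on $\Y$. We can take $\lambda=0$ in Step 1, so that only the rewards change.
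\end{proof}

\section{A Characterization of Dynamically Regular Equilibria}
\label{sec:char}

Theorem \ref{thm:generic} does not decide whether a given equilibrium of a given smooth model is robust. Near a mixed equilibrium the dynamics have two time scales. Off the indifference set the population moves at a speed of order one, and continuation values have no time to react. On the indifference set it moves slowly, and expectations matter. We formulate one condition for each scale, show that together they are sufficient, and then show that each is necessary.

Fix a stationary equilibrium $(m^*,\pi^*)$ with value $V^*$. Let $A_i$ be the set of maximizers of $h_{ia}(m^*,V^*)$. Throughout this section we impose:

\begin{assumption}\label{ass}
The data $Q$ and $r$ are $C^2$ near $m^*$, and $m_i^*>0$ for all $i$. In each state $i$ the strategy $\pi^*$ uses every action in $A_i$. No other strategy forms a stationary equilibrium with $m^*$.
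\end{assumption}

Choose a reference action $a_i\in A_i$ for each $i$, and let $k=\sum_i(\#A_i-1)$. We describe a strategy supported on the sets $A_i$ by the vector $u=(\pi_{ia}-\pi^*_{ia})_{i\in\mathcal S,\,a\in A_i\setminus\{a_i\}}\in\R^k$. These vectors form a polytope $\U$ with $0$ in its interior. For $c\in\R^k$ put $c_{ia_i}=0$. Let $\BR_\kappa(c)\subseteq\U$ consist of the strategies that use only actions with $c_{ia}\ge\max_{a'\in A_i}c_{ia'}-\kappa$, and let $\BR=\BR_0$.

Write $m=m^*+y$ and $V=V^*+p$. Up to errors $O(|y|^2+|p|^2)$, uniformly in $u\in\U$,
\begin{align*}
b(m,\pi)&=Fy+Bu+B_1(y)u,\\
\textstyle\sum_a\pi^*_{ia}h_{ia}(m,V)&=(\beta V^*+Ry+Q^*p)_i,\\
h_{ia}(m,V)-h_{ia_i}(m,V)&=(Gy+Cp)_{ia}\qquad(a\in A_i\setminus\{a_i\}).
\end{align*}
This defines linear maps $F,B,R,G,C$ and a bilinear map $B_1$. The generator $Q^*$ is as in Section \ref{sec:generic}. The last part of Assumption \ref{ass} says that $B$ is injective. The $k\times k$ matrix
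\[
M=GB
\]
measures how the use of actions changes their advantages when $V$ is frozen. The first condition is:
\begin{itemize}
\item[(FP)] The origin is globally asymptotically stable for $\dot\varphi\in\BR(M\varphi)$. That is, it is Lyapunov stable and every solution converges to it.
\end{itemize}
Here $\varphi$ is the cumulated deviation of play from $\pi^*$. So the inclusion is continuous time fictitious play in the static game with payoffs $Mu$, and (FP) requires the cumulated deviation itself to vanish. For $k=0$ the condition is void, and for $k=1$ it means $M<0$. It holds whenever $u\cdot Mu<0$ for all $u\ne0$, with Lyapunov function $\max_{u\in\U}u\cdot M\varphi$; compare \citet{HS}. It forces $M$ to be invertible, since every point of $\ker M$ is a rest point.

If $M$ is invertible, then $\Pi=I-BM^{-1}G$ projects $\Y$ onto $\ker G$, and $\Pi B=0$. With $\xi=\Pi y$ and $c=Gy+Cp$ we have
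\begin{equation}\label{eq:split}
y=\tilde y+BM^{-1}c,\qquad\text{where }\ \tilde y=\xi-BM^{-1}Cp.
\end{equation}
On $\ker G\times\R^S$ define the linear map
\[
Z(\xi,p)=\big(\Pi F\tilde y,\ (\beta-Q^*)p-R\tilde y\big).
\]
It describes the linearized motion on $\{c=0\}$, obtained by the equivalent control method of \citet{U}. The second condition is:
\begin{itemize}
\item[(BK)] $M$ is invertible, $Z$ has no eigenvalue with real part zero, and the stable subspace of $Z$ is the graph $\{p=P\xi\}$ of a linear map $P:\ker G\to\R^S$.
\end{itemize}

We start with estimates for a solution of (E1)--(E3) up to a horizon $\tau\in[0,\infty]$, with data satisfying $d(g^t,g)\le\delta$. Put
\[
\omega=\max\{\delta,\sup|y_t|,\sup|p_t|\},\qquad\rho=\omega^2+\delta,\qquad\zeta=(\xi,p).
\]
Constants in $O(\cdot)$ do not depend on the tree, the perturbation or $\tau$. If $\omega$ is small, only actions in $A_i$ are used, and for some martingale $N$,
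\begin{equation}\label{eq:system}
\begin{aligned}
\dot y&=Fy+Bu+B_1(y)u+O(\rho),\\
dp&=\big((\beta-Q^*)p-Ry+O(|c|+\rho)\big)\,dt+dN,\\
u&\in\BR\big(c+O(\rho)\big).
\end{aligned}
\end{equation}
Since $u$ need not be small, $B_1(y)u$ is of first order. The next lemma shows that it averages out.

\begin{lemma}\label{lem:average}
Let $M$ be invertible and $\omega$ small. For $t\le t'\le\min\{t+1,\tau\}$,
\[
\E_t\zeta_{t'}-\zeta_t=\E_t\int_t^{t'}Z\zeta_s\,ds+O\Big(\rho+\E_t\int_t^{t'}|c_s|\,ds\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:split} and \eqref{eq:system} it suffices to show $\E_t\int_t^{t'}B_1(\tilde y)u\,ds=O(\omega^2)$. The process $\eta=M^{-1}Gy$ is continuous, with $\eta=O(\omega)$ and $\dot\eta=u+O(\omega)$. Since $\Pi B=0$, we have $\dot\xi=O(\omega)$. Thus $\tilde y$ has drift $O(\omega)$ and jumps of conditional mean zero. Integration by parts gives
\[
\E_t\int_t^{t'}B_1(\tilde y)\dot\eta\,ds=\E_t\big[B_1(\tilde y)\eta\big]_t^{t'}-\E_t\int_t^{t'}B_1(d\tilde y)\,\eta=O(\omega^2).\qedhere
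\]
\end{proof}

\begin{lemma}\label{lem:apriori}
Assume (FP) and (BK). There are $\epsilon_1,L>0$ with the following property. Consider a solution of (E1)--(E3) for a $\delta$-perturbation up to a horizon $\tau$, with $p_\tau=P\xi_\tau$ if $\tau<\infty$. If $\omega\le\epsilon_1$, then $\omega\le L\delta$.
\end{lemma}

\begin{proof}
\textit{Step 1: A Lyapunov function for the fast motion.}

We use the converse theorem of \citet{CLS}. It concerns an upper semicontinuous differential inclusion with non-empty compact convex values for which the origin is globally asymptotically stable. It provides a smooth, proper, positive definite function $W_0$ whose derivative in every admissible direction is negative away from the origin. By (FP) it applies to $\dot c\in M\BR(c)$.

Following \citet{Ro}, put
\[
W(c)=\int_0^\infty s^{-3}\chi\big(W_0(sc)\big)\,ds,
\]
where $\chi$ is smooth, $\chi=0$ on $[0,1]$, $\chi'>0$ on $(1,2)$ and $\chi=1$ on $[2,\infty)$. Then $W$ is positive definite, homogeneous of degree two and smooth away from $0$, so $\nabla W$ is Lipschitz. Since $\BR(sc)=\BR(c)$ for $s>0$, we have $\nabla W(c)\cdot Mu<0$ for $c\ne0$ and $u\in\BR(c)$.

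The graph of $\BR$ is closed and the unit sphere is compact. So, after multiplying $W$ by a constant, there is a $\theta>0$ such that $\nabla W(c)\cdot Mu\le-2|c|$ whenever $u\in\BR(c')$ and $|c'-c|\le\theta|c|$. For small $\omega$ this gives
\begin{equation}\label{eq:lyap}
u\in\BR\big(c+O(\rho)\big)\quad\Longrightarrow\quad\nabla W(c)\cdot\big(Mu+O(\omega)\big)\le-|c|+O(\rho).
\end{equation}
Indeed, either the error inside $\BR$ is at most $\theta|c|$, or $c=O(\rho)$.

\textit{Step 2: The advantages are small on average.}

The process $c$ has drift $Mu+O(\omega)$ and jumps $C\Delta N$. Let $t\le t'\le\min\{t+1,\tau\}$. By \eqref{eq:system}, $N_{t'}-N_t=O(\omega)$. Martingale increments are orthogonal, so $\E_t\sum|\Delta N|^2=O(\omega^2)$, where the sum runs over the dates in $(t,t']$. As $\nabla W$ is Lipschitz and the jumps have mean zero, they contribute $O(\omega^2)$ to $\E_tW(c_{t'})$. Moreover $0\le W(c)\le O(\omega^2)$. Hence \eqref{eq:lyap} yields
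\[
\E_t\int_t^{t'}|c_s|\,ds=O(\rho).
\]

\textit{Step 3: The unstable component.}

Put $q=p-P\xi$. The map $Z$ induces on the quotient by its stable subspace a map $Z_+$ whose eigenvalues have positive real part. Fix $t$ and let $\bar q(s)=\E_tq_s$. By Step 2, Lemma \ref{lem:average} and Gronwall's inequality,
\[
\bar q(s)=e^{-(s'-s)Z_+}\bar q(s')+O(\rho)\qquad\text{for }t\le s\le s'\le\min\{s+1,\tau\}.
\]
We iterate this in unit steps, and the errors sum geometrically. Either $q_\tau=0$, or $\tau=\infty$ and $q$ is bounded. In both cases $q_t=O(\rho)$.

\textit{Step 4: The remaining components, path by path.}

The process $\sigma=c-Cq=Gy+CP\xi$ has Lipschitz paths. It satisfies $\sigma_0=O(\delta)$ and $\dot\sigma=Mu+O(\omega)$, and $u\in\BR(\sigma+O(\rho))$ by Step 3. By \eqref{eq:lyap}, $W(\sigma)$ decreases whenever $|\sigma|$ exceeds a fixed multiple of $\rho$. So $\sigma=O(\rho)$, and $y=J\xi+O(\rho)$ with $J=I-BM^{-1}CP$.

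Now put $z=\xi-\Pi B_1(J\xi)M^{-1}\sigma$. Since $u=M^{-1}\dot\sigma+O(\omega)$ and $\dot\xi=O(\omega)$,
\[
\dot z=\Pi FJz+O(\rho),\qquad z=\xi+O(\rho),\qquad z_0=O(\rho).
\]
The map $\Pi FJ$ represents $Z$ on its stable subspace. Hence $z$, and with it $\xi$, $y$ and $p$, are $O(\rho)$. We have shown $\omega=O(\omega^2+\delta)$, which gives the claim if $\epsilon_1$ is small.
\end{proof}

\begin{lemma}\label{lem:suff}
If (FP) and (BK) hold, then $(m^*,\pi^*)$ is dynamically regular.
\end{lemma}

\begin{proof}
By \eqref{eq:value}, an equilibrium that stays within $\epsilon$ of $m^*$ has $\omega=O(\epsilon+\delta)$. For small $\epsilon$ and $\delta$, Lemma \ref{lem:apriori} gives $\omega\le L\delta$. It remains to construct an equilibrium with $\omega\le L\delta$. We do so by continuation in the horizon.

Fix $T<\infty$. Consider the Banach space of adapted pairs $(y,p)$ on $[0,T]$ that are uniformly continuous on each edge, and its closed ball of radius $\epsilon_1$. We may assume $m^*+y\in\PS$ on this ball. For $\tau\in[0,T]$ let $\Phi_\tau(y,p)$ be the set of pairs
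\begin{align*}
y'_t&=m_0-m^*+\int_0^{t\wedge\tau}b^s(m_s,\pi_s)\,ds,\\
p'_t&=\E_t\Big[P\Pi y'_\tau-\int_{t\wedge\tau}^\tau\big(\beta V_s-H^s(m_s,V_s)\big)\,ds\Big],
\end{align*}
where $\pi$ satisfies (E3). As in Lemma \ref{lem:exist}, $\Phi$ has non-empty convex values, a relatively compact range and a closed graph, jointly in $\tau$ and $(y,p)$.

A fixed point of $\Phi_\tau$ is a solution as in Lemma \ref{lem:apriori}, continued constantly after $\tau$. So for small $\delta$ no $\Phi_\tau$ has a fixed point on the boundary of the ball. Moreover $\Phi_0$ is constant, with value in the interior. The Leray--Schauder degree of compact convex-valued maps is invariant under such homotopies \citep{Ma}. Hence $\Phi_T$ has a fixed point, and it satisfies $\omega\le L\delta$.

Finally let $T\to\infty$. The fixed points are equi-Lipschitz on edges, so a subsequence converges on every edge. By the closure property the limit is an equilibrium.
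\end{proof}

For the converse we test regularity on approximate solutions. Let $(y,p,u)$ be a bounded adapted process with values in $\Y\times\R^S\times\U$, where $y$ has Lipschitz paths. We call it a \emph{$\delta$-solution} if $|y_0|\le\delta$ and, for the unperturbed game,
\begin{itemize}
\item $\dot m=b(m,\pi)+e^1$, and $V-\int(\beta V-H(m,V)+e^2)\,dt$ is a martingale;
\item each of $e^1,e^2$ is the sum of an adapted process bounded by $\delta$ and a bounded adapted process whose norm has time integral at most $\delta$ on every path;
\item every action used satisfies $h_{ia}(m,V)\ge H_i(m,V)-\delta$.
\end{itemize}

\begin{lemma}\label{lem:test}
Let $(y,p,u)$ be a $\delta$-solution with $\delta$ and $\sup|(y,p)|$ small. After a change of $(y,p)$ by $O(\delta)$, it is an equilibrium of an $O(\delta)$-perturbation. In particular, if $(m^*,\pi^*)$ is dynamically regular, then $\sup|(y,p)|=O(\delta)$.
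\end{lemma}

\begin{proof}
Let $\hat e^1$ and $\hat e^2$ be the integrable parts of the errors, where we may take $\hat e^1\in\Y$. Replace $y_t$ by $y_t-\int_0^te^{s-t}\hat e^1_s\,ds$, and $p_t$ by $p_t+\E_t\int_t^\infty\hat e^2_s\,ds$. As $b$ and $h$ are Lipschitz near $(m^*,V^*)$, the new errors $e^1,e^2$ and the suboptimality of the used actions are uniformly $O(\delta)$.

Since $m^*$ is interior, there is a constant $\gamma=O(\delta)$ such that $w=\gamma m_t+e^1_t\ge0$. The rates $Q^t_{ija}=Q_{ija}+w_j-\gamma1_{\{i=j\}}$ are admissible, and they add $e^1_t$ to the drift at $m_t$. Next add to each $r_{ia}$ an adapted term of size $O(\delta)$, chosen such that at $(m_t,V_t)$ we have $h^t_{ia}=H_i-e^2_i$ for the used actions and $h^t_{ia}=h_{ia}-e^2_i$ for the others. Then (E1)--(E3) hold. The last claim follows from the definition of regularity and \eqref{eq:value}.
\end{proof}

\begin{lemma}\label{lem:nec}
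If $(m^*,\pi^*)$ is dynamically regular, then (FP) and (BK) hold.
\end{lemma}

\begin{proof}
Call a Lipschitz function $\varphi:[0,\Theta]\to\R^k$ a \emph{$\kappa$-path} if $\dot\varphi\in\BR_\kappa(M\varphi)$ almost everywhere.

\textit{Step 1: $M$ is invertible, and there is an $L'$ such that every $\kappa$-path satisfies}
\begin{equation}\label{eq:excursion}
\max|\varphi|\le L'\big(\kappa+|\varphi(0)|+|\varphi(\Theta)|\big).
\end{equation}

For small $\lambda>0$ put $p=0$ and $y_t=\lambda B\varphi(\min\{t/\lambda,\Theta\})$. Let $u_t=\dot\varphi(t/\lambda)$ before time $\lambda\Theta$, and $u_t=0$ afterwards. Before time $\lambda\Theta$ the errors $e^1,e^2$ are $O(\lambda)$, so their integrals are $O(\lambda^2)$, and the used actions lose at most $\lambda\kappa+O(\lambda^2)$. These constants depend on $\varphi$. Afterwards all errors are $O(\lambda|\varphi(\Theta)|)$, with a constant independent of $\varphi$. Apply Lemma \ref{lem:test}, divide by $\lambda$ and let $\lambda\to0$. As $B$ is injective, \eqref{eq:excursion} follows.

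If $Mv=0$ and $\pm v\in\U$, then $\varphi(s)=\min\{s,2-s\}v$ is a $0$-path on $[0,2]$. By \eqref{eq:excursion}, $v=0$.

\textit{Step 2: Every bounded solution of $\dot\varphi\in\BR(M\varphi)$ on $\R$ is zero.}

Let $\varphi$ be such a solution, and let $\pi(s)$ be the strategy described by $\dot\varphi(s)$. Fix $\kappa>0$. We claim that there are $\Theta,\nu>0$ such that, for all $s$ and all $|v|\le\nu$, some $\kappa$-path leads from $\varphi(s)$ to $\varphi(s+\Theta)+v$.

Call $\int_I\pi_{ia}$ the mass of action $a$ in state $i$ on the interval $I$. As $\varphi$ is bounded, the mass on a window of length $\Theta$ is $\Theta\pi^*_{ia}+O(1)$. Choose $\Theta\ge\#\mathcal A$ so large that this is at least $1$ for all $i$ and all $a\in A_i$. Split $[s,s+\Theta]$ into $n$ equal intervals. Take $n$, independently of $s$, so large that an action with positive mass on one interval is $\kappa/2$-optimal throughout that interval and its neighbours.

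Let $A_i^j$ be the set of actions with mass at least $1/n$ on the $j$-th interval. These sets are non-empty and their union is $A_i$. Join $a\in A_i^j$ and $a'\in A_i^{j'}$ whenever $|j-j'|\le1$. This defines a connected graph on $A_i$. Along such a link we can reassign mass from $a$ to $a'$ on interval $j$, or from $a'$ to $a$ on interval $j'$. Using a spanning tree in each state, we can therefore change $\int\dot\varphi$ by any small vector $v$, while reassigning a total mass of $O(|v|)$. The new path differs from $\varphi$ by $O(|v|)$, so it is a $\kappa$-path if $\nu$ is small. This proves the claim.

Consequently there is an $\alpha>1$ such that $\kappa$-paths lead from $\varphi(s)$ to both $\alpha\varphi(s+\Theta)$ and $\alpha^{-1}\varphi(s+\Theta)$. If $\psi$ is a $\kappa$-path and $0<\mu\le1$, then so is $\mu\psi(\cdot/\mu)$. By concatenation we obtain a $\kappa$-path from $\alpha^{-l}\varphi(-l\Theta)$ through $\varphi(0)$ to $\alpha^{-l}\varphi(l\Theta)$, for every $l\in\mathbb N$. Letting $l\to\infty$ and then $\kappa\to0$ in \eqref{eq:excursion} gives $\varphi(0)=0$. By translation, $\varphi=0$.

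It follows that every bounded solution on $[0,\infty)$ tends to zero. Otherwise a sequence of its translates would converge to a non-zero bounded solution on $\R$.

\textit{Step 3: $Z$ has no eigenvalue with real part zero.}

Let $\zeta=(\xi,p)$ be a bounded $C^1$ function with bounded derivative. Associate with it
\[
y=\xi-BM^{-1}Cp,\qquad u=M^{-1}G(\dot y-Fy).
\]
Then $Gy+Cp=0$ and $\dot y-Fy-Bu=\dot\xi-\Pi Fy$. So for small $\lambda$ the triple $\lambda(y,p,u)$ is a $\delta$-solution with
\[
\delta=\lambda\,O\big(|y_0|+\sup|\dot\zeta-Z\zeta|\big)+O(\lambda^2).
\]
Lemma \ref{lem:test} gives $\sup|\zeta|=O(|y_0|+\sup|\dot\zeta-Z\zeta|)$. An eigenvalue with real part zero would give a non-zero periodic or constant solution $\zeta^0$ of $\dot\zeta=Z\zeta$. Then $\zeta_t=(1-e^{-\nu t})\zeta^0_t$ would violate this bound as $\nu\to0$.

\textit{Step 4: If $(0,p^0)$ lies in the stable subspace, then $p^0=0$.}

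Let $(\hat y,\hat p,\hat u)$ be associated with $e^{tZ}(0,p^0)$ as in Step 3. Then $\hat y_0=Bv$ with $v=-M^{-1}Cp^0$. After scaling we may assume $v\in\U$. Toss a fair coin at the dates $\lambda/n,2\lambda/n,\dots$, and let $\tau$ be the minimum of $\lambda$ and the date of the first head. Define
\[
(y_t,p_t,u_t)=
\begin{cases}
\big(tBv,\ \E_t[\tau]\,p^0,\ v\big)&\text{if }t<\tau,\\
\tau\,(\hat y_{t-\tau},\hat p_{t-\tau},\hat u_{t-\tau})&\text{if }t\ge\tau.
\end{cases}
\]
Here $y$ is continuous and $p$ is a martingale up to time $\tau$. Before $\tau$ the errors $e^1,e^2$ have integrals $O(\lambda^2)$, and
\[
Gy_t+Cp_t=(\E_t[\tau]-t)\,Cp^0=O(\lambda/n).
\]
After $\tau$ all errors are $O(\lambda^2)$. So this is an $O(\lambda/n+\lambda^2)$-solution. With positive probability $p$ takes the value $\lambda p^0$. Lemma \ref{lem:test} gives $|p^0|=O(1/n+\lambda)$, hence $p^0=0$.

\textit{Step 5: (BK) holds.}

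Fix $y^0\in\Y$. Consider the unperturbed data on the trivial tree, with $m_0=m^*+\lambda y^0$. By regularity and \eqref{eq:value} there is a deterministic equilibrium with $(y,p)=O(\lambda)$. It satisfies \eqref{eq:system} with $N=0$ and $\rho=O(\lambda^2)$.

For fixed $t$, the functions $s\mapsto\lambda^{-1}M^{-1}c_{t+\lambda s}$ are uniformly bounded and equi-Lipschitz. As in the closure property, their limit points for $\lambda\to0$ solve $\dot\varphi\in\BR(M\varphi)$. They are defined on $\R$ if $t>0$, and on $[0,\infty)$ if $t=0$. By Step 2, $c_t/\lambda\to0$ for every $t>0$.

The functions $\zeta/\lambda$ are also uniformly bounded and equi-Lipschitz. By Lemma \ref{lem:average} and dominated convergence, a subsequence converges to a bounded solution of $\dot\zeta=Z\zeta$ with $\xi_0=\Pi y^0$. By Step 3 its initial value lies in the stable subspace. So this subspace projects onto $\ker G$, and by Step 4 the projection is injective. This is (BK).

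\textit{Step 6: (FP) holds.}

Take $y^0=Bv$ in Step 5, with $v\in\R^k$ arbitrary. Then $\Pi y^0=0$, so $p_0/\lambda\to0$ along the subsequence, and $\lambda^{-1}M^{-1}c_0\to v$. Hence a bounded solution of $\dot\varphi\in\BR(M\varphi)$ starts at every $v$. By Step 2 it tends to zero.

Now let $\varphi$ be any solution. Follow it up to time $s$, and continue with a solution that tends to zero. Then \eqref{eq:excursion} gives $|\varphi(s)|\le L'|\varphi(0)|$. So the origin is Lyapunov stable and all solutions are bounded. By Step 2 they all tend to zero.
\end{proof}

Lemmas \ref{lem:suff} and \ref{lem:nec} together prove the main result.

\begin{theorem}\label{thm:main}
A stationary equilibrium that satisfies Assumption \ref{ass} is dynamically regular if and only if (FP) and (BK) hold.
\end{theorem}

At a regular mixed equilibrium the strategy $\pi_t$ may switch between extreme points, but its time averages remain close to $\pi^*$. Indeed, the relation $\dot\eta=u+O(\omega)$ in Lemma \ref{lem:average} gives $\int_t^{t+1}(\pi_s-\pi^*)\,ds=O(\delta)$.

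\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] A dynamically regular equilibrium is essential in the sense of \citet{Nb}.
\item[(ii)] A deterministic equilibrium is dynamically regular if and only if all eigenvalues of $F$ on $\Y$ have negative real part.
\item[(iii)] Let $Q$ be constant and $r_{ia}(m)=r^0_{ia}+f_i(m)$. Then no mixed equilibrium is dynamically regular. For every small $\delta$, some $\delta$-perturbation has an equilibrium for which $\sup|m_t-m^*|$ is of exact order $\sqrt\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For games near $g$, the stationary equilibria near $(m^*,\pi^*)$ are the solutions $(y,p,u)$ of
\[
b=0,\qquad\beta V_i=\sum_a\pi^*_{ia}h_{ia},\qquad h_{ia}=h_{ia_i}\quad(a\in A_i).
\]
A vector in the kernel of the Jacobian of this square system for $g$ satisfies $c=0$ and $Z\zeta=0$. So $(y,p)=0$, and then $u=0$. The zero is therefore non-degenerate, and by Brouwer degree it persists under uniformly small perturbations.

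(ii) For $k=0$ the map $Z$ is block triangular with diagonal blocks $F$ and $\beta-Q^*$. The eigenvalues of the second block have real part at least $\beta$.

(iii) Here $G=0$, so $M=0$ and (FP) fails. For $v\neq0$, the path $\min\{s,2-s\}v$ in Step 1 of Lemma \ref{lem:nec} gives an $O(\lambda^2)$-solution of amplitude $\lambda|Bv|$. Now apply the first part of Lemma \ref{lem:test}.
\end{proof}

Theorem \ref{thm:main} does not characterize the weaker property of dynamic essentiality. However, when exactly two deterministic strategies are optimal, a strict failure of (FP) rules that property out as well.

\begin{proposition}\label{prop}
If Assumption \ref{ass} holds with $k=1$ and $M>0$, then the equilibrium is not dynamically essential.
\end{proposition}

\begin{proof}
Let $A_i=\{a_i,a\}$ and $\U=[u_-,u_+]$. Toss a fair coin at the dates $1/n,2/n,\dots$, and let $\tau$ be the minimum of $1$ and the date of the first head. Start at $m^*$ and add $\delta$ to $r_{ia}$ before time $\tau$. Suppose that an equilibrium stays within $\epsilon$ of $m^*$, where $\delta\le\epsilon$ and $\epsilon$ is small.

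Let $D_t=(h_{ia}-h_{ia_i})(m_t,V_t)$, computed with the unperturbed data. This expression is affine in $V$. So by \eqref{eq:value}, $D$ has drift $Mu+O(\epsilon)$ and jumps of mean zero. After $\tau$ we have $u=u_+$ when $D>0$ and $u=u_-$ when $D<0$. Hence from time $\tau$ on, $|D|$ is a bounded submartingale whose drift exceeds a positive constant on $\{D\ne0\}$. The expected time spent in this set is finite, and therefore $\E|D_\tau|\le\liminf_{t\to\infty}\E|D_t|=0$.

For $t<\tau$ it follows that $D_t=O(\E_t[\tau]-t)=O(1/n)$. If $n$ is large, then $D_t+\delta>0$, so $u=u_+$ until $\tau$. On the event $\{\tau=1\}$ we obtain $y_1=Bu_++O(\epsilon)$. For small $\epsilon$ this contradicts $|y_1|\le\epsilon$, whatever the value of $\delta$.
\end{proof}

We end with an example with two states and two actions. Let $x=m_2-\frac12$. In state $1$, action $1$ means staying and pays $0$. Action $2$ means leaving at rate $2$ and pays $\gamma x$. State $2$ is left at rate $1$, and its two actions pay $-fx$ and $-fx-1$. When evaluated under the strategy of staying, the advantage of leaving state $1$ is $(\gamma-2f/(\beta+1))x$. Staying leads to $m_2=0$, and leaving leads to $m_2=\frac23$. So if $2f>(\beta+1)\gamma$, the only stationary equilibrium has $x=0$ and mixes equally in state $1$. It satisfies Assumption \ref{ass}, and being unique it is essential \citep{Nb}.

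Here $M=\gamma$. For $\gamma\ne0$ we have $\ker G=\{0\}$, and the eigenvalues of $Z$ are $\beta$ and $\beta+1-2f/\gamma$. Within the region $2f>(\beta+1)\gamma$ there are thus three cases.
\begin{itemize}
\item If $\gamma<0$, the equilibrium is dynamically regular by Theorem \ref{thm:main}.
\item If $\gamma=0$, the game is a congestion game with monotone rewards. By Corollary \ref{cor}, shocks of size $\delta$ can cause fluctuations of order $\sqrt\delta$.
\item If $\gamma>0$, the equilibrium is not dynamically essential by Proposition \ref{prop}.
\end{itemize}
In the last case $M$ and $Z$ are invertible, so the system in the proof of Corollary \ref{cor}(i) is non-degenerate. By the implicit function theorem and upper semicontinuity, every $C^2$-close game has a unique stationary equilibrium, and Proposition \ref{prop} applies to it. Hence a $C^2$-open set of games has no dynamically essential stationary equilibrium, and Theorem \ref{thm:generic} does not extend to the $C^2$ topology.

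\end{document}
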